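\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}

\begin{document}
\title{Irregular bursting without noise in a fast-voltage regime of the facilitation-depression model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variability of bursts and interburst intervals (IBI) in excitatory networks is usually attributed to noise. We prove that the threshold-linear facilitation-depression model can produce such variability with no noise and no input. We work in a regime where the resting facilitation $X$ is small, the voltage is fast, depression outlasts facilitation, and a dimensionless recovery ratio is slightly larger than one. When the resting state is stable, the phase-space contains one attractor and two saddles. We show that every sequence of spike counts up to a prescribed bound is then produced by some trajectory, and that the closure of the separatrix $\Sigma$ has Hausdorff dimension larger than two. When the resting state is unstable, we draw the initial depression from an arbitrary density above the ignition threshold, and let the voltage time constant and then $X$ tend to zero. Any fixed number of successive centered IBIs then converge in law to independent, identically distributed variables with a density. In this limit, the normalized number of spikes in a burst is an increasing function of the preceding IBI and is independent of the following one.
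\end{abstract}

\section*{Introduction}
Excitatory neuronal networks alternate between bursts and interburst intervals (IBI) whose lengths change from one event to the next. In many preparations the length of a burst is correlated with the interval before it, but not with the interval after it. This asymmetry is commonly explained by a random burst onset \cite{Tabak,LimRinzel}.

Mean-field models of this activity couple a firing rate to synaptic facilitation and depression \cite{TPM,BarakTsodyks}. Zonca and Holcman \cite{ZH,ZH2} used the threshold-linear version to study where the spread of the durations comes from. In their description, noise carries the state across the stable manifold $\Sigma$ of a saddle, and a nearly deterministic burst follows. They found numerically that $\Sigma$ is a simple sheet for their parameters, remarked that its shape can be more complicated, and predicted correlations between successive bursts and IBIs.

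Irregularity can also be deterministic. Cortes et al.\ \cite{Cortes} located a Shilnikov homoclinic orbit by numerical continuation, in a version of the model with a smooth gain, an inhibitory input and facilitation slower than depression. Chaos has been observed in spiking networks with plastic synapses \cite{Pittorino}, and horseshoes have been constructed in other slow-fast systems \cite{Terman,Haiduc}. However, we know of no proof of chaos for the facilitation-depression equations, and of no limit law for their burst statistics in the absence of noise.

We obtain both here, in the asymptotic regime of subsection \ref{model}. There are two main sections. In the first, the resting state is stable, as in \cite{ZH}: we prove that the model is chaotic and that the closure of $\Sigma$ is a fractal (Theorem \ref{T1}). In the second, the resting state is unstable: we prove that any fixed number of successive IBIs become independent, and we compute their joint limit law with the spike counts and the burst durations (Theorem \ref{T2}).

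The proofs use several known ideas. The reduction to a planar map is an entry-exit argument \cite{HsuRuan}. Theorem \ref{T1} uses stretching along an unstable slow manifold \cite{Terman,Haiduc} and topological horseshoes \cite{KennedyYorke}. Theorem \ref{T2} combines reinjection near a saddle-focus \cite{GW}, shear \cite{WangYoung}, invariant curves of maps tangent to the identity \cite{Hakim}, and the method of arbitrary functions \cite{Hopf}. We prove the versions that we need.

\section{The facilitation-depression model without noise}
\subsection{Model description}\label{model}
We study system (1) of \cite{ZH}, which has no afterhyperpolarization, with the noise removed. The voltage $h$, the facilitation $x$ and the depression $y$ satisfy
\begin{equation}\label{orig}
\tau\dot h=-h+Jxyh^+,\qquad \dot x=\frac{X-x}{\tau_f}+K(1-x)h^+,\qquad \dot y=\frac{1-y}{\tau_r}-Lxyh^+,
\end{equation}
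where $h^+=\max(h,0)$. Besides $X$, there are four dimensionless parameters:
\[
j=JX,\qquad \rho=\frac{K}{LX},\qquad \gamma=J\sqrt{\frac KL}\,\frac{\tau_f}{\tau_r},\qquad k=\frac{\tau_f}{\tau}.
\]
The classical synapse of \cite{TPM,BarakTsodyks} has $\rho=1$. Put $\eps=\sqrt{X/\rho}$, $\kappa=\rho\eps$ and $\theta=\eps/j$. From now on we measure $t$, $h$, $x$, $y$ in units of $\tau_f$, $1/(L\kappa\tau_f)$, $\kappa$, $\theta$. On the invariant domain $h>0$, $\eps\le x<1/\kappa$, $0\le y\le 1/\theta$, with $z=(x,y)$ and $p=xy-1$, system \eqref{orig} becomes
\begin{equation}\label{sys}
\dot h=kph,\qquad \dot z=V_0+hV_1,\qquad
V_0=\begin{pmatrix}\eps-x\\ \gamma(1-\theta y)\end{pmatrix},\quad
V_1=\begin{pmatrix}1-\kappa x\\ -xy\end{pmatrix}.
\end{equation}
The derivatives of $p$ along the two fields are
\begin{equation}\label{Vp}
V_0p=-(1+p)+\eps y+\gamma x(1-\theta y),\qquad V_1p=y(1-\kappa x-x^2).
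\end{equation}
We always fix $j$ and $\rho$ first, then take $\gamma$ slightly above $1$, then $X$ small, and finally $k$ large. Since $\tau_r/\tau_f=1/(\gamma\theta)$, this gives $\tau\ll\tau_f\ll\tau_r$. The letters $c,C$ denote positive constants.

To segment a trajectory we fix a level $h_0>0$. A \emph{spike} is a maximal time interval on which $h>h_0$. It is \emph{leading} if $y>1.9$ when it starts. A \emph{burst} consists of a leading spike and all further spikes before the next leading one. We write $N_i$ for the number of spikes of burst $i$, $B_i$ for its duration, and $I_i$ for the IBI that follows it.

\subsection{Phase-space analysis}
\subsubsection{Equilibrium points}
\paragraph{Resting state.} The point $A$, with $h=0$ and $z=(\eps,1/\theta)$, is an attractor for $j<1$ and is unstable for $j>1$.

\paragraph{Saddle-points.} The other equilibria satisfy $p=0$, $h=(x-\eps)/(1-\kappa x)$ and
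\begin{equation}\label{quad}
x(x-\eps)-\gamma(1-\kappa x)(x-\theta)=0.
\end{equation}
For $j<1$ and small $\eps$ there are two: $S_1$ at $x=\gamma+O(\eps)$ and $S_2$ at $x=x_2=\theta+O(\eps^2)$. Their characteristic polynomial is
\[
s(s+1+\kappa h)(s+\gamma\theta+xh)+kh\Big[\Big(x-\frac{1-\kappa x}{x}\Big)s+x(1+\kappa h)-\gamma\theta\frac{1-\kappa x}{x}\Big].
\]
At $S_2$ both coefficients in the bracket are negative. For large $k$ there are thus one positive and two negative roots, and $S_2$ has a two-dimensional stable manifold $\Sigma$. At $S_1$, for $\eps=0$, the polynomial is $s(s+1)(s+\gamma^2)+k[(\gamma^2-1)s+\gamma^2]$. By the Routh--Hurwitz criterion, $S_1$ is a saddle-focus with two unstable directions in our regime. The equilibria are therefore of the same types as in \cite{ZH}.

\subsubsection{Spikes and pauses in the fast-voltage limit}
For $k=\infty$ we define \emph{singular orbits} by alternating two steps.
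\begin{itemize}
\item[-] \textbf{Spike.} From a point with $p>0$, or with $p=0$ and $V_1p>0$, follow $dz/dR=V_1$ until $\int p\,dR$ returns to zero. By \eqref{Vp}, $p$ is unimodal along this path, and it tends to $-1$. The spike therefore ends, at a point with $p<0$ and $V_1p<0$ that depends analytically on the starting point. Since $dy/dR=-(1+p)$, the final value of $R$ equals the drop in $y$.
\item[-] \textbf{Pause.} From a point with $p<0$, follow $\dot z=V_0$ until $\int p\,dt$ returns to zero. The pause is \emph{regular} if $p>0$ at that time, \emph{grazing} if $p=0$, and \emph{endless} if there is no such time.
\end{itemize}

\begin{lemma}\label{fast}
Fix all parameters except $k$. Consider a finite singular orbit that starts with a spike at $z^0$, has only regular completed pauses, and is stopped inside a pause. If $p(z^0)=0$, assume that $V_0p+h_0V_1p>0$ at $z^0$. Take solutions of \eqref{sys} with $k\to\infty$, $h(0)=h_0$, $p(z(0))\ge0$ and $z(0)\to z^0$. Up to the stopping time, they cross $h=h_0$ transversally, once for each junction between a spike and a pause, and at no other positive time. The crossing times, the crossing points and the final point converge to those of the singular orbit, in which spikes take zero time. At the final time, $h\to0$.
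\end{lemma}
\begin{proof}
For $h\le h_0$, put $\xi=k^{-1}\log(h/h_0)$. Then $\dot\xi=p$ and $\dot z=V_0+h_0e^{k\xi}V_1$. For $h\ge h_0$, put $\xi=(h-h_0)/k$ and $dR=h\,dt$. Then
\[
\frac{d\xi}{dR}=p,\qquad \frac{dz}{dR}=V_1+\frac{V_0}{h_0+k\xi},\qquad \frac{dt}{dR}=\frac1{h_0+k\xi}.
\]
In both systems the right-hand sides are locally bounded uniformly in $k$, and the terms containing $k$ tend to zero away from $\xi=0$. At the start of each step, $p$ (or $dp/dR$, if $p(z^0)=0$) is bounded away from zero on an interval independent of $k$, so $\xi$ leaves zero. Every uniform limit of solutions thus follows the singular step until $\xi$ returns to zero. There $p\neq0$, so the return is transversal for large $k$. The duration of a spike tends to zero by bounded convergence. We conclude by induction on the steps.
\end{proof}

\subsection{Chaotic bursts and a fractal separatrix $\Sigma$}
\begin{theorem}\label{T1}
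Let $0<j<1$, $\rho>0$, and let $m\ge2$ be an integer. There are $\gamma_m>1$ and a level $h_0$ such that the following holds for $1<\gamma<\gamma_m$, for all sufficiently small $X$, and then for all sufficiently large $k$.
\begin{enumerate}
\item[(i)] Every infinite sequence in $\{1,\dots,m\}$ is the sequence of spike counts of the bursts of some bounded solution. The flow has positive topological entropy on a compact forward invariant set.
\item[(ii)] Every finite sequence in $\{1,\dots,m\}$ is produced from a nonempty open set of initial conditions, whose solutions then converge to $A$ with no further spike.
\item[(iii)] The closure of $\Sigma$ and the boundary of the basin of $A$ both have Hausdorff dimension strictly larger than $2$.
\end{enumerate}
\end{theorem}

We first find bursts of every length that end in a grazing pause. Near such a pause, solutions can drift along $p=0$ towards $S_2$ and start a new burst at any point of the way.

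\subsubsection{Grazing pauses}
In this subsection $\eps=\kappa=\theta=0$ and $\gamma=1$. Along a pause from $(x,y)$, the function $p(t)=xe^{-t}(y+t)-1$ is unimodal. If its maximum is positive, let $G$ be the integral of $p$ up to its second zero. Then $G$ is analytic in $(x,y)$, and the pause is regular, grazing or endless according as $G>0$, $G=0$ or $G<0$. If the maximum is not positive, the pause is endless. Being regular and being endless are both open conditions.

\begin{lemma}\label{graze}
(a) A pause that ends does so at $y<1.9$. A grazing pause ends at $y>1$.

(b) For $1<r\le1.9$, the spike from $(1/r,r)$ is followed by an endless pause.

(c) For every $n\ge1$ there is $r_n>1.9$ such that the orbit of $(1/r_n,r_n)$ has $n-1$ regular pauses and then a grazing one. As a function of $r$, the value of $G$ for the $n$th pause changes sign from negative to positive at $r_n$. The $r_n$ are distinct.
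\end{lemma}
\begin{proof}
(a) Suppose that a pause of duration $T$ ends at $(x,y)$ with $y\ge1.9$. Then $T\le y$ and $x\ge1/y$. Running time backwards gives
\[
0\ge\int_0^T\big(e^t(1-t/y)-1\big)\,dt.
\]
This integral first increases and then decreases with $T$. At $T=y$ it equals $(e^y-1-y-y^2)/y>0$. It is therefore positive on $(0,y]$, a contradiction. At the end of a grazing pause, $xy=1$ and $\dot p=x-1<0$, so $y>1$.

(b) The function $Z=xy+x-\log x$ satisfies $\dot Z=-p$ along pauses, and $Z\ge2$ where $p\ge0$. A pause can thus end only if $Z\ge2$ at its start. There $x>1$, and $\log x\ge2(x-1)/(x+1)$ turns this condition into
\begin{equation}\label{four}
(1+x)(1+y)\ge4.
\end{equation}
The spike from $(1/r,r)$ follows a level curve of $E=\log y+x^2/2$. It lies below the line $x+y=M$, where $M=r+1/r$, and it ends when it crosses this line, which it never meets again. Along the curve $(1/r,r)$ we have $dE/dM=1/r<1$. Along the curve $(1+x)(1+y)=4$, $x>1$, parametrized by $M=x+y$, we have
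\[
\frac{dE}{dM}=1+\frac{(x-1)(5-x^2)}{9-x^2}\ge1\qquad\text{for }x\le\sqrt5,\text{ that is, }M\le2\sqrt5-2 .
\]
Both curves start at $(1,1)$, and $1.9+1/1.9<2\sqrt5-2$. So at the point where the line meets the second curve, $E$ is larger than on the spike. The spike therefore ends further to the right on the line, where \eqref{four} fails.

(c) A pause starting with $x\ge4$ has $\int_0^2p\ge4(1-3e^{-2})-2>0$. It is regular and divides $x$ by less than $e^2$. Spikes increase $x$, and the first one ends at $x>r-1$. Hence the first $n$ pauses are regular on a maximal interval $r\in(r_n',\infty)$, with $r_0'=1$.

We claim that the $n$th pause is endless for $r$ slightly above $r'_{n-1}$. For $n=1$ this is (b). If the claim holds for $n$, then $r'_n>r'_{n-1}$ and the $n$th pause is grazing at $r'_n$. As $r\downarrow r'_n$, its end point tends to the grazing point. By (a), (b) and openness, the claim holds for $n+1$.

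Let $r_n$ be the supremum of the $r>r'_{n-1}$ whose $n$th pause is endless. That pause is grazing at $r_n$. The analytic function $G$ takes negative values arbitrarily close on the left of $r_n$ and is nonnegative on the right, so it changes sign. Finally, $r_n>1.9$ by (b), and $r_n\le r_n'<r_{n+1}$.
\end{proof}

\subsubsection{Proof of Theorem \ref{T1}}
\paragraph{Step 1: a strip around $p=0$.}
For $n\le m$, let $(1/g_n,g_n)$ be the grazing point of Lemma \ref{graze}(c), so that $1<g_n<1.9$. Choose $x_*<1$ larger than every $1/g_n$. Let $\mathcal Z=\{x\le x_*,\ |p|\le p_0\}$, where $p_0$ is so small that
\begin{equation}\label{side}
x_*+(1+p_0)/x_*<g_n+1/g_n\qquad(n\le m).
\end{equation}
For fixed $p$, the quantity $\eps y+\gamma x$ is convex in $y\in[(1+p)/x_*,1/\theta]$. Its values at the two ends are $\gamma x_*+O(\eps)$ and $j+O(\eps)$. By \eqref{Vp}, there is $c\in(0,(1-x_*)/2)$ such that $V_1p\ge c$ and $c\le-V_0p\le2$ on $\mathcal Z$, uniformly for small $p_0$, $\gamma-1$ and $\eps$. Put $h_0=3/c$ and $h_-=c\theta/2$. Then on $\mathcal Z$
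\begin{equation}\label{push}
\dot p\ge1\ \text{ if }h\ge h_0,\qquad \dot p\le-c/2\ \text{ if }h\le h_-.
\end{equation}
Let $y^*=4+\max_{n\le m}r_n$ and $M=x+y+h/k$. We have $\dot M=\gamma(1-\theta y)-x+\eps-\kappa xh$, so for small $\eps$
\begin{equation}\label{clock}
c\le\dot M\le2\qquad\text{when }z\in\mathcal Z,\ h\le h_0,\ y\le y^*.
\end{equation}

The set $\mathcal U=\{h\le h_-,\ p\le0,\ x\le x_*\}$ is forward invariant, and its solutions enter its interior at once. This follows from \eqref{push} and from $\dot x<0$ at $x=x_*$. In $\mathcal U$ the voltage decreases. A positive limit would force $p\equiv0$ on the limit set, against \eqref{push}. Hence solutions in $\mathcal U$ converge to $A$.

\paragraph{Step 2: the rectangles.}
Let $Q_n=\{h=h_0,\ r_n^-\le y\le r_n^+,\ 0\le p\le\delta\}$. Fix a small $\eta<p_0$. Choose $r_n^-<r_n<r_n^+$ close to $r_n$, then $\delta<\eta$, $\gamma-1$ and $\eps$ small, and then $k$ large. The $Q_n$ are disjoint and lie in $\mathcal Z\cap\{1.9<y<y^*-3\}$.

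By Lemmas \ref{fast} and \ref{graze}, every solution from $Q_n$ makes $n$ spikes, of which only the first is leading. It then arrives within $\eta$ of the grazing point, with $h<h_-$ and $0<p<\eta$. Solutions from the side $y=r_n^+$ go on to start a spike at $y<1.9$. Solutions from the side $y=r_n^-$ enter $\mathcal U$.

\paragraph{Step 3: three outcomes.}
Follow a solution from this arrival until it enters $\mathcal U$ or reaches $h=h_0$. As long as it stays in $\mathcal Z$, it passes through two stages.

In the first stage $h<h_-$ and $p>0$. By \eqref{push}, $p$ decreases and this stage lasts at most $2\eta/c$. In the second stage $h_-\le h\le h_0$, because a return to $h_-$ means entering $\mathcal U$. Here $\dot p$ is bounded independently of $k$. If $|p|\ge\delta/2$ at some time, the equation $\dot h=kph$ ends the stage within a time $O(1/k)$. So either the second stage lasts $O(1/k)$, or $|p|\le\delta$ throughout it. In both cases $|p|<p_0$. By \eqref{clock}, $M$ never falls below its arrival value, so \eqref{side} keeps $x<x_*$. The solution therefore does stay in $\mathcal Z$, and there are three outcomes.

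\emph{It enters $\mathcal U$.} This is an open condition on the starting point.

\emph{It reaches $h=h_0$.} Then $p>0$, since $p=0$ and \eqref{push} would give $h>h_0$ just before. This condition is also open, and the return point $\Pi(q)$ is a smooth function of the starting point $q$. If the second stage lasted $O(1/k)$, then $M\le g_n+1/g_n+O(\eta)<1.9+1/1.9$ at the return, so $y<1.9$. Consequently
\begin{equation}\label{thin}
\text{a return with }y\ge1.9\text{ has }0<p\le\delta.
\end{equation}
Moreover, by \eqref{clock}, $M\ge y^*$ after a bounded time. All later returns have $y>y^*-2$.

\emph{It stays in the second stage forever.} We show that it converges to $S_2$. Put $\xi=\log(-hV_1p/V_0p)$, which is bounded. Then $\dot p=-V_0p\,(e^\xi-1)$, so $\xi\dot p\ge c'\xi^2$. On $\xi=p=0$, the velocity $\dot x$ equals the left side of \eqref{quad} multiplied by $x/(1-\kappa x-x^2)$. Hence, with $d=x-x_2$ and constants independent of $k$,
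\[
-d\,\dot x\ge c'd^2-C|d|(|\xi|+|p|),\qquad |\dot\xi-kp|\le C(|\xi|+|p|+|d|).
\]
For $\lambda_0>0$ small and then $k$ large, the derivative of the bounded function $\xi p-\lambda_0d^2/2$ is at least a positive multiple of $\xi^2+p^2+d^2$. This sum is thus integrable in time, and it tends to zero because its derivative is bounded. The starting point belongs to $\Sigma$.

\paragraph{Step 4: stretching.}
Call a path in $Q_n$ \emph{crossing} if it joins the sides $y=r_n^+$ and $y=r_n^-$. Follow such a path from the first side, whose points return, to its first point that does not return. By openness this point has the third outcome, so it lies on $\Sigma$. As we approach it, the return time tends to infinity. The ordinate of $\Pi$ thus passes continuously from below $1.9$ to above $y^*-2$. By \eqref{thin}, for each $n'\le m$ some subpath is mapped by $\Pi$ onto a crossing path of $Q_{n'}$. Every crossing path also contains a point of the basin of $A$, and hence a point of its boundary.

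Iterating gives nested compact subpaths for every sequence of symbols. For a finite sequence, start from a segment $p=\text{const}>0$ and take a point whose last return lies on a side $y=r_n^-$. All its crossings of $h=h_0$ are transversal and it ends in the interior of $\mathcal U$. This proves (ii). For an infinite sequence, the intersection of the subpaths gives the solution in (i).

The set $\mathcal D$ of points of $\bigcup Q_n$ that return to $\bigcup Q_n$ has bounded return times and is compact. So $\Pi$ is Lipschitz on $\mathcal D$, with some constant $\ell>m$. The compact set $\Omega=\bigcap_{i\ge0}\Pi^{-i}\mathcal D$ factors onto the full shift on $m$ symbols. Since return times are bounded, this completes (i).

Finally, fix a segment $p=\text{const}$ of $Q_1$ and a sequence starting with $1$. Each of the nested subsegments meets $\Sigma$, so their intersection meets $\overline\Sigma$. Two points of $\Omega$ whose sequences first differ at index $i$ are at distance at least $c\,\ell^{-i}$. Give the sequences the metric $m^{-i}$, for which they form a space of dimension $1$. The coding is then H\"older with exponent $d_0=\log m/\log\ell>0$. Thus $\overline\Sigma$ meets every such segment in a set of dimension at least $d_0$.

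A planar set whose slices over an interval all have dimension at least $d_0$ has dimension at least $1+d_0$, and taking the product with an interval adds $1$ \cite[Chapter 7]{Falconer}. Since $\overline\Sigma$ is invariant and the flow is transversal to $Q_1$ where $p>0$, we get $\dim_H\overline\Sigma\ge2+d_0$. The same argument applies to the boundary of the basin of $A$. \qed

\section{Computing the distribution of bursts and IBIs}
\subsection{The limit law}
We now take $j>1$. The function
\[
\Lambda(Y)=\int_0^Y\frac{js-1}{1-s}\,ds
\]
has a unique zero $Y_*\in(1/j,1)$. Put
\[
\lambda=\Lambda'(Y_*)>0,\qquad \bar I=-\frac{\tau_r}{\tau_f}\log(1-Y_*),\qquad \mu=\frac{3(\gamma^2-1)}{1+\gamma^2-\gamma^4}.
\]

\begin{theorem}\label{T2}
There is $\gamma_0>1$ with the following property. Let $1<\gamma<\gamma_0$, $j>1$, $\rho>0$ and $h_0>0$. There are numbers $\bar N(X)\to\infty$ and $\bar B(X)$, and bounded continuous functions $f_I,f_N,f_B$ on $(0,1)$, the first two with continuous positive derivatives, such that the following holds.

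Start \eqref{sys} at $h=h_0$, $x=\eps$, $y=Y/\theta$, where $Y$ has any fixed probability density on $(1/j,1)$. Number the bursts from $0$. For every $n$, as $k\to\infty$ and then $X\to0$,
\begin{equation}\label{law}
\Big(I_i-\bar I,\ \log\frac{N_{i+1}}{\bar N},\ B_{i+1}-\bar B\Big)_{0\le i<n}
\Longrightarrow
\Big(f_I(\phi_i),\ f_N(\phi_i),\ \mu f_N(\phi_i)+f_B(\phi_{i+1})\Big)_{0\le i<n},
\end{equation}
where $\phi_0,\dots,\phi_n$ are independent and uniform on $(0,1)$.
\end{theorem}

The convergence means that $\lim_{X\to0}\limsup_{k\to\infty}$ of the Prokhorov distance is zero. The probability that the left side is undefined vanishes in the same sense. The only random input is the number $Y$, which is the initial depression in the original units.

In the limit, the centered IBIs are independent and have a common density. The normalized spike count is a strictly increasing function of the preceding IBI and is independent of the following one. The burst duration is positively correlated with the preceding IBI, but it also contains a term that depends on the next phase. The functions $f_I$ and $f_N$ are given in \eqref{fIfN}.

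Until the last step of the proof we work with singular orbits.

\subsection{The spike-to-spike map}
At the end of a spike put $\alpha=-p\in(0,1]$. Let $F$ send this point to the end of the next spike, and let $T$ be the duration of the pause in between. A subscript $+$ denotes the image under $F$. We show in appendix \ref{A1} that
\begin{equation}\label{map}
\alpha_+=\alpha+\alpha^2a,\qquad x_+=x-\alpha b,\qquad T=\alpha w,
\end{equation}
where $a,b,w$ are analytic in $(\alpha,1/x,\eps)$. This holds for small $\eps$, both for $x\ge(1+\gamma)/2$ with $\alpha$ small and for $x$ large with $0\le\alpha\le1$. In the second region, $-a$, $b$ and $1+\alpha a$ lie between positive constants. At $\alpha=\eps=0$,
\begin{equation}\label{coef}
a=\frac23\Big[\frac{1-2\gamma x}{(\gamma x-1)^2}+\frac{x^2(3-x^2)}{(x^2-1)^2}\Big],\qquad
b=\frac{2x^2(x-\gamma)}{(\gamma x-1)(x^2-1)},\qquad w=\frac2{\gamma x-1}.
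\end{equation}
Thus, on $\alpha=0$, the function $b$ has a single zero $x_e=\gamma+O(\eps)$. There $b'>0$, and $a>0$ because $w/a=\mu+O(\eps)$ and $\gamma$ is close to $1$. Spikes shrink while $x$ is large, and they grow again when $x$ approaches $x_e$.

We introduce coordinates that count the remaining spikes and the remaining time. With $a,b,w$ evaluated at $\alpha=0$, let $q,\zeta,\chi$ be the solutions, smooth at $x_e$, of
\begin{equation}\label{ode}
bq'+aq=1,\qquad bq\,\zeta'=\beta\zeta,\qquad bq\,\chi'=qw-\mu_\eps,
\end{equation}
where $\beta=(b'/a)(x_e)>0$, $\mu_\eps=(w/a)(x_e)$, $\zeta'(x_e)=1$ and $\chi(x_e)=0$. Explicitly,
\[
q(x)=\int_{x_e}^x\exp\Big(-\int_s^x\frac ab\Big)\frac{ds}{b(s)}>0 .
\]
The substitution $s=x_e+t(x-x_e)$ writes $q$ as the integral over $(0,1)$ of $t^{1/\beta-1}$ times a smooth function. So $q$, and then $\zeta$ and $\chi$, are smooth in $x$ and in the parameters. For $\eps=0$, \eqref{coef} and \eqref{ode} give
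\begin{equation}\label{infty}
q\to\infty,\qquad q'/q\to\gamma/3,\qquad \chi'\to0\qquad\text{as }x\to\infty.
\end{equation}
Put $\Psi=q(x)/\alpha$ and $\Theta=\mu_\eps\log\Psi+\chi(x)$. For $x$ in a compact interval and $\Psi$ large, Taylor's formula turns \eqref{map} into
\begin{equation}\label{normal}
\Psi_+=\Psi-1+\frac{e_1}{\Psi},\qquad \zeta_+=\Big(1-\frac\beta\Psi\Big)\zeta+\frac{e_2}{\Psi^2},\qquad \Theta_+=\Theta-T+O(\Psi^{-2}),
\end{equation}
with $e_1,e_2$ smooth in $(1/\Psi,\zeta)$. Tangent vectors therefore obey
\begin{equation}\label{tangent}
\begin{aligned}
\delta\Psi_+&=(1+O(\Psi^{-2}))\,\delta\Psi+O(\Psi^{-1})\,\delta\zeta,\\
\delta\zeta_+&=(1-\beta/\Psi+O(\Psi^{-2}))\,\delta\zeta+O(\Psi^{-2})\,\delta\Psi.
\end{aligned}
\end{equation}
For every large $C_0$, the cone $\Psi|\delta\zeta|\le C_0|\delta\Psi|$ is forward invariant as long as $\Psi\ge\Psi_0(C_0)$. Since $\Psi$ drops by about $1$ at each step, a vector in this cone satisfies
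\begin{equation}\label{dist}
\delta\Psi_n=(1+O(1/\Psi_n))\,\delta\Psi\qquad\text{after any number $n$ of such steps.}
\end{equation}

The next lemma is proved in appendix \ref{A2}. It applies to any smooth family \eqref{map} on a compact $x$-interval where $b(0,\cdot)$ has a single zero, which is interior and at which $b'>0$ and $a>0$.

\begin{lemma}\label{curve}
There is a $C^1$ curve $W(t)$, defined for $t$ near $-\infty$, with $F(W(t))=W(t+1)$. As $t\to-\infty$, it tends to $(\alpha,x)=(0,x_e)$ and $\p_t\Psi\to-1$. It depends continuously on the parameter in $C^1_{\rm loc}$.

Let the parameter converge, and let $\Gamma_i(t)$, $0\le t\le1$, be $C^1$ curves on which, uniformly,
\begin{equation}\label{hyp}
\Psi\to\infty,\qquad \p_t\Psi\to-1,\qquad \Psi\,\p_t\zeta=O(1).
\end{equation}
Then every subsequence has a further subsequence, a number $s$ and integers $n_i\sim\Psi(\Gamma_i(0))$ such that $F^{n_i}\Gamma_i(t)\to W(s+t)$ in $C^1$. The time taken by these iterates is $\Theta(\Gamma_i(t))+f_B(s+t)+o(1)$. Here $f_B$ is continuous, depends only on the limit map, and satisfies $f_B(t+1)=f_B(t)+T(W(t))$.
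\end{lemma}

From now on $W$ and $f_B$ refer to $\eps=0$. We extend them forward by their recursions as long as the pauses are regular.

\subsection{The burst cycle in three phases}
\subsubsection*{Phase 1: the spikes shrink}
A leading spike will end with $x$ large and $\alpha$ close to $1$. For $\eps\to0$, we call \emph{entry curve} a $C^1$ graph $\alpha(x)$ with $1/2\le\alpha\le1$ and $|d\alpha/dx|\le x^{-2}$, over an interval of bounded length that lies below $1/\kappa$ and moves to infinity.

Fix a large $x_c$. For a point $e$ of an entry curve, let $e'=F^{n(e)}(e)$ be its first iterate with $x\le x_c$. Define
\[
N(e)=n(e)+\Psi(e'),\qquad B(e)=(\text{time from $e$ to $e'$})+\Theta(e').
\]
If $e$ has abscissa $x$, the \emph{window} at $e$ is the arc of the curve with abscissas $x-3t/(\gamma N(e))$, $0\le t\le1$.

\begin{lemma}\label{descent}
As $\eps\to0$ we have $N(e)\to\infty$. For any two points $e,\tilde e$ of an entry curve, with abscissas $x,\tilde x$,
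\begin{equation}\label{NB}
\log\frac{N(e)}{N(\tilde e)}=\frac\gamma3(x-\tilde x)+o(1),\qquad B(e)-B(\tilde e)=\frac{\mu\gamma}3(x-\tilde x)+o(1).
\end{equation}
The image under $F^{n(e)}$ of the window at $e$ satisfies \eqref{hyp}.
\end{lemma}
\begin{proof}
Put $U=1/\alpha$. For large $x$, \eqref{map} reads $U_+=U+\tilde a$ and $x_+=x-b/U$. Here $\tilde a$ and $b$ are smooth in $(1/U,1/x)$ and lie between positive constants. Hence $U_n\asymp1+n$, and $x_n$ decreases to any fixed large level. It takes a number of steps that tends to infinity, so $\Psi\to\infty$ at that level.

Take an auxiliary level $x_d\ge x_c$. Iterate the whole curve until it first reaches this level, and differentiate with respect to the initial abscissa. We have
\[
\delta U_+=(1+O(U^{-2}))\,\delta U+O(x^{-2})\,\delta x,\qquad
\delta x_+-\delta x=O(x^{-2}U^{-1})\,\delta x+O(U^{-2})\,\delta U .
\]
The series $\sum U_n^{-2}$ is bounded, $x_n$ decreases, and initially $\delta U=O(x^{-2})$. The first relation thus gives $|\delta U_n|/U_n\le Cx_n^{-2}\max_{i\le n}|\delta x_i|$. Also
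\begin{equation}\label{sum}
\sum x_n^{-2}U_n^{-1}\le C\sum x_n^{-2}(x_n-x_{n+1})\le C/x_d.
\end{equation}
The second relation now yields $\delta x_n=1+O(1/x_d)$ and $\delta\log U_n=O(x_d^{-2})$.

A pause multiplies $x-\eps$ by $e^{-T}$, and a spike changes $x$ by $O(\alpha/x)$ (appendix \ref{A1}). By \eqref{sum}, the time elapsed from the initial abscissa $x$ is $\log(x/x_d)+O(1/x_d)$. Moreover $n/\Psi\le C/q(x_n)$.

Let $\eps\to0$ and then $x_d\to\infty$. By \eqref{infty}, at the level $x_d$ we obtain
\[
\delta\log\Psi\to\gamma/3,\qquad n/\Psi\to0,
\]
while $\chi$ and the elapsed time become constant along the curve. For fixed $x_d$, \eqref{normal} shows that computing $\log N$ and $B$ at this level instead of $x_c$ changes them by $o(1)$. This proves \eqref{NB} in the double limit. Since \eqref{NB} does not involve $x_d$, it holds as $\eps\to0$.

On a window, the same estimates give $\p_t\Psi\to-1$ at the level $x_d$ in the double limit, and $\Psi\p_t\zeta=O(1)$ for each fixed $x_d$. By \eqref{dist}, $\p_t\Psi$ changes by a factor $1+o(1)$ between the two levels. This gives \eqref{hyp} at the level $x_c$.
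\end{proof}

\subsubsection*{Phase 2: the spikes grow and the burst ends}
By Lemmas \ref{curve} and \ref{descent}, each window is stretched onto an arc of $W$ of parameter length one. We now follow $W$ to the last spike. Put $g(x,y)=y+\gamma x(y+\gamma)$.

\begin{lemma}\label{exit}
Let $\eps=0$ and let $\gamma-1>0$ be small. After a translation of $t$, the pause from $W(t)$ is regular for $t<0$ and endless for $0<t<1$. On $(0,1)$, both $y$ and $g$ have negative derivatives along $W$. The curve $W$ and its spikes stay within $O(\gamma-1)$ of $(1,1)$.
\end{lemma}
\begin{proof}
Put $\nu=\gamma-1$. Let a spike go from the abscissa $\gamma-\nu u$ to $\gamma+\nu v$, and the next one from $\gamma-\nu u_+$ to $\gamma+\nu v_+$. Set $R=u+v$, $S=v+u_+$ and $R_+=u_++v_+$. Matching $p$ at the two ends of the pause gives (appendix \ref{A1}), up to analytic terms $O(\nu)$,
\begin{align}
2R(1+v-R/3)&=S(2+v-S/3),\label{top}\\
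2R_+(1-u_++R_+/3)&=S(2-u_++S/3).\label{bot}
\end{align}
Here $S$ is the smaller root of \eqref{top} and $R_+$ is the larger root of \eqref{bot}. Near the origin, in the variables $(\alpha/\nu^2,v)$, this is a family \eqref{map} that is analytic up to $\nu=0$. By \eqref{coef}, its limiting coefficients on $\alpha=0$ are $b=v/((1+v)(2+v))$ and, at $v=0$, $a=1/6$. So Lemma \ref{curve} applies with $\nu$ as the parameter. We first treat $\nu=0$.

\emph{Monotonicity.} Suppose that $u,v\ge0$, $R>0$ and $1+v-2R/3\ge0$. The last condition says that the spike starts with $p\ge0$. Let $f(S)$ be the right side of \eqref{top}. The root $S$ exists if and only if
\[
\Delta:=\tfrac34(2+v)^2-2R(1+v-R/3)\ge0,
\]
and then $S\le3(2+v)/2$. If $R<3$, then $f(2R)$ exceeds the left side of \eqref{top}, so $\Delta>0$ and $S<2R$. It follows that
\begin{equation}\label{R3}
\Delta\le0\ \Rightarrow\ R\ge3,\qquad\qquad \Delta\ge0\ \Rightarrow\ S<2R+3v.
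\end{equation}
The left side of \eqref{top} is at least its value $2v(1+2v/3)$ at $R=v$, which is at least $f(v)$. So $S\ge v$, that is, $u_+\ge0$.

In \eqref{bot} we have $2-u_++S/3=2+v-2S/3\ge0$. The left side is at most the right side when $R_+$ is replaced by $u_+$, and strictly less when it is replaced by $S/2$. Thus $v_+\ge0$ and $R_+>S/2$. By \eqref{bot}, also $1+v_+-2R_+/3=1-u_++R_+/3\ge0$. Our assumptions are therefore preserved.

Differentiating \eqref{top} and \eqref{bot} gives
\begin{equation}\label{diff}
\begin{aligned}
(2+v-\tfrac23S)\,du_+&=2(1+v-\tfrac23R)\,du+\big(v+\tfrac13(2R-S)\big)\,dv,\\
2(1+v_+-\tfrac13R_+)\,dv_+&=(2-u_++\tfrac23S)\,dv+\big(u_++\tfrac13(2R_+-S)\big)\,du_+ .
\end{aligned}
\end{equation}
All coefficients are positive while the pauses are regular. By Lemma \ref{curve}, $W$ is a $C^1$ limit of iterates of short segments of the diagonal $u=v>0$. So it satisfies our assumptions, and its tangent, which is nonzero, has nonnegative components. By \eqref{diff}, $u$ and $v$ have positive derivatives along $W$.

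\emph{The last spike.} Suppose that $\Delta>0$ along all of $W$. Then $2v(1+2v/3)<\frac34(2+v)^2$ bounds $v$, and hence $R$. So $u$ and $v$ converge, and in the limit $S=R=R_+>0$. Equations \eqref{top} and \eqref{bot} give $u=v=R/3$, which contradicts $R=u+v$. Thus $\Delta$ has a first zero on $W$, which we place at $t=0$. The curve $W$ is then defined for $t<1$.

Let $\omega=(2+v)^2-2R(1+v-R/3)$. Then
\[
\p_u\Delta=\p_u\omega=-2(1+v-\tfrac23R),\qquad \p_v\Delta=1-\tfrac12v-\tfrac23R,\qquad \p_v\omega=2-\tfrac23R.
\]
Where $\Delta\le0$, \eqref{R3} makes all four derivatives nonpositive, with $\p_v\Delta<0$. The two derivatives of $\omega$ vanish together only at $R=3$, $v=1$, where $\Delta>0$. Hence the zero of $\Delta$ at $t=0$ is simple, $\Delta<0$ on $(0,1)$, and $d\omega/dt<0$ on $[0,1)$.

Near $t=1$, parametrize $W$ by the length $S$ of the preceding pause. Because the zero of $\Delta$ is simple, \eqref{top} defines $t$ as a $C^1$ function of $S$ up to the end point. There $dv/dS=0$ and $du_+/dS=1$, so $dv_+/dS>0$ by \eqref{diff}. The closed arc is thus $C^1$, and the derivatives of $v$ and $\omega$ along it keep their strict signs up to the end.

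\emph{Small $\nu>0$.} Define $\Delta$ as the nondegenerate maximum in $S$ of the right side minus the left side of the perturbed equation \eqref{top}. Outside the region of Lemma \ref{curve}, the properties above involve finitely many iterates, a simple zero, and strict inequalities on compact arcs. They persist by continuity. If $\Delta<0$ the pause is endless, since $p$ is unimodal along it and is already negative and decreasing after a displacement $O(\nu)$. Finally,
\[
y=1-\nu(1+v)+O(\nu^2),\qquad g=3\gamma+\frac{(\gamma x-1)^2}x+p\Big(\gamma+\frac1x\Big)=3\gamma+\nu^2\omega+O(\nu^3)
\]
in $C^1$, which gives the signs of their derivatives.
\end{proof}

\subsubsection*{Phase 3: the IBI and the next leading spike}
Let $z=(x,y)$ lie in a small neighborhood of a compact part of $W((0,1))$, and let $\eps>0$ be small. Along the pause from $z$,
\[
x(t)=\eps+(x-\eps)e^{-t},\qquad \theta y(t)=1-(1-\theta y)e^{-\gamma\theta t},
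\]
and therefore
\[
\int_0^Tp\,dt=(x-\eps)\int_0^Te^{-t}y(t)\,dt+\frac{\Lambda(\theta y(T))-\Lambda(\theta y)}{\gamma\theta}.
\]
This is negative for bounded $T>0$, because the pause is endless for $\eps=0$. The first term is bounded uniformly in $T$ and $\eps$. The second is convex in $T$. It dominates the first at a large fixed time and at the time when $y(T)=Y_*/\theta-C$, for $C$ large, and hence in between. So the pause ends when $y(T)=Y_*/\theta+O(1)$. It is regular, since $p\to jY_*-1>0$ there.

At that time the first term equals $x(y+\gamma)+O(\eps)$, and $\Lambda(\theta y)=-\theta y+O(\eps^2)$. The implicit function theorem gives, with errors in $C^1$ with respect to $z$,
\begin{equation}\label{IBI}
y(T)=\frac{Y_*}\theta-\frac{g(z)}\lambda+O(\eps),\qquad
T=\bar I-\frac1\gamma\Big(y+\frac{g(z)}{jY_*-1}\Big)+O(\eps),
\end{equation}
and $x(T)=\eps+O(e^{-c/\eps})$.

Now consider a spike from $(x_0,y_0)$, with $x_0\sim\eps$ and $\theta y_0$ in a compact subset of $(1/j,1)$. Along it, $1-\kappa x=(1-\kappa x_0)e^{-\kappa R}$ and $y=y_0\exp(-\int x\,dR)$. At its end $p<0$ and $V_1p<0$, so $y<2$ and $R>y_0-2$. Hence $\int x\,dR\ge c/\eps^2$. Up to errors $O(e^{-c/\eps^2})$ in $C^1$, the spike ends at
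\begin{equation}\label{lead}
\alpha=1,\qquad x=\big(1-(1-\kappa x_0)e^{-\kappa y_0}\big)/\kappa .
\end{equation}

Let $\bar e$ be the point \eqref{lead} for $(x_0,y_0)=(\eps,Y_*/\theta)$, and put $\bar N=N(\bar e)$ and $\bar B=B(\bar e)$. By \eqref{IBI} and \eqref{lead}, the abscissa of $F(z)$ differs from that of $\bar e$ by $-e^{-\rho jY_*}g(z)/\lambda+O(\eps)$ in $C^1$. Define
\begin{equation}\label{fIfN}
f_I=-\frac1\gamma\Big(y+\frac g{jY_*-1}\Big)\circ W,\qquad f_N=-\frac{\gamma e^{-\rho jY_*}}{3\lambda}\,g\circ W .
\end{equation}
By Lemma \ref{exit}, these functions are bounded and have positive derivatives on $(0,1)$. The function $f_B$ is bounded there by its recursion. The points $F(z)$ and $\bar e$ can be joined by two straight entry curves. So \eqref{NB} and \eqref{IBI} show that, when $\eps\to0$ and $z\to W(\phi)$ with $0<\phi<1$,
\begin{equation}\label{next}
T(z)-\bar I\to f_I(\phi),\qquad \log\frac{N(F(z))}{\bar N}\to f_N(\phi),\qquad B(F(z))-\bar B\to\mu f_N(\phi).
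\end{equation}

\subsection{Independence of successive bursts: proof of Theorem \ref{T2}}
In phases 1 and 2 all spikes start with $y<1.9$, while the spike after phase 3 is leading. The three phases thus describe one burst and one IBI, as defined in subsection \ref{model}. Let $e_i$ and $z_i$ be the ends of the first and last spikes of burst $i$, and set
\[
\Xi_i=\big(z_i,\ N_i/N(e_i),\ B_i-B(e_i)\big).
\]
We prove the following statement by induction on $n$.

\medskip
\noindent$(H_n)$ \emph{Let $\eps\to0$, and let $e_0$ have its abscissa uniformly distributed on an entry curve over an interval of fixed length. Then the pauses of the first $n$ cycles are regular with probability tending to one, and $(\Xi_i)_{i<n}$ converges in law to $(W(\phi_i),1,f_B(\phi_i))_{i<n}$.}
\medskip

The statement $(H_0)$ is empty. Since $(H_n)$ concerns arbitrary sequences of entry curves, it also holds for mixtures of them. Approximating by step functions, it holds too when the density of the abscissa converges in $L^1$ after a translation.

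Assume $(H_{n-1})$. Cut the entry curve into consecutive windows. Their lengths tend to zero by Lemma \ref{descent}, so the leftover piece is negligible. It is enough to prove the convergence conditionally on an arbitrary sequence of windows, and along some subsequence of it. The window parameter $t$ is then uniform on $[0,1]$.

By Lemmas \ref{curve} and \ref{descent}, an iterate of the window converges in $C^1$ to $W(s+t)$. Let $\phi_0$ be the fractional part of $s+t$, which is uniform whatever the value of $s$. Where $\phi_0\ne0$, Lemma \ref{exit} shows that the burst ends after a bounded number of further regular pauses. These depend smoothly on $\eps$. Thus, locally uniformly on the set $\phi_0\neq0$,
\[
\Xi_0\to(W(\phi_0),1,f_B(\phi_0)),
\]
and $z_0$ converges in $C^1$ as a function of $t$.

Now condition on a short compact interval of $t$ on which $\phi_0\ne0$. By phase 3, the point $e_1=F(z_0)$ describes an entry curve. After a translation, its abscissa converges in $C^1$ to $(3/\gamma)f_N(\phi_0)$, whose derivative is positive. Its density therefore converges in $L^1$, and $(H_{n-1})$ applies to $(\Xi_1,\dots,\Xi_{n-1})$. The limit law does not depend on the interval, and $\Xi_0$ is nearly constant on it. Refining the intervals proves $(H_n)$.

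For the initial condition of the theorem, we may assume that the density of $Y$ is continuous with compact support, at the cost of an arbitrarily small error in total variation. By \eqref{lead}, $\kappa$ times the abscissa of $e_0$ converges in $C^1$ to $1-e^{-\rho jY}$. Up to $o(1)$ in total variation, the law of $e_0$ is thus a mixture of uniform laws on entry curves over unit intervals. Then $(H_{n+1})$ and \eqref{next} give \eqref{law} for singular orbits.

Finally, fix $\eps$. For every $Y$ whose first $n+1$ cycles are of the kind just described, Lemma \ref{fast} shows that the spike counts, burst durations and IBIs of \eqref{sys} converge to those of the singular orbit as $k\to\infty$. The probability of the other values of $Y$ tends to zero with $\eps$. \qed

\section*{Conclusion and discussion}
In the regime studied here, facilitation and depression alone produce heterogeneous bursting. With the same types of equilibria as in \cite{ZH}, the separatrix accumulates on a set of dimension larger than two, and a single stimulus can evoke any prescribed train of bursts of at most $m$ spikes. When the resting state is unstable, the damping of the spikes within a burst makes the phase of the last spike very sensitive to the size of the first. This phase sets the next IBI and the next spike count, and it is then renewed. Independent IBIs, and a one-sided correlation between spike counts and IBIs, are therefore not by themselves evidence of a random burst onset.

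The results have limits. They do not cover the parameter values tabulated in \cite{ZH} or the afterhyperpolarization added there, and the thresholds on $\gamma$, $X$ and $k$ are not explicit. Theorem \ref{T2} concerns a fixed number of bursts and does not assert that a strange attractor exists. The fluctuations of the IBI that it describes are of order $\tau_f$, while the mean is of order $\tau_r$. The mechanism also relies on voltages that are exponentially small in $k$ during the pauses, so we make no claim for noise of fixed amplitude.

\appendix
\section{Appendix: detailed computations}
\subsection{Expansions of the spike-to-spike map}\label{A1}
Let $\eps=0$. Consider a spike with ends at the abscissas $x$ and $x+d$, where $d$ has either sign. The ordinates differ by $d$, and their ratio is $e^{-d(x+d/2)}$. So at the end $x$,
\begin{equation}\label{ps}
p=\frac{xd}{1-e^{-d(x+d/2)}}-1=\frac d2\Big(x-\frac1x\Big)+d^2\Big(\frac{x^2}{12}+\frac1{4x^2}\Big)+O(d^3).
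\end{equation}
For a pause with ends at $x$ and $xe^{-T}$, where $T$ has either sign, $\int_0^T(xe^{-t}(y+\gamma t)-1)\,dt=0$. So at the end $x$,
\begin{equation}\label{pp}
p=\frac T{1-e^{-T}}-1-\gamma x\Big(1-\frac T{e^T-1}\Big)=-\frac{\gamma x-1}2T+\frac{1+\gamma x}{12}T^2+O(T^3).
\end{equation}

\paragraph{Small spikes.} For $x>1$ we have $V_0p>0>V_1p$ on $p=0$. The equations $T^{-1}\int_0^Tp=0$ and $R^{-1}\int_0^Rp=0$ then have simple small roots, which are analytic in the starting point and in $\eps$. Each step reverses $p$ to first order, which gives the form \eqref{map}. For $\eps=0$ and to first order, $T=2\alpha/(\gamma x-1)$, $R=2\alpha x/(x^2-1)$ and $x_+-x=R-xT$. Applying \eqref{pp} and \eqref{ps} at both ends of each step gives
\[
\alpha_+-\alpha=\tfrac16(1-2\gamma x)T^2+\tfrac16(3-x^2)R^2+O(\alpha^3).
\]
This proves \eqref{coef}.

\paragraph{Large $x$.} Let $x$ be the starting abscissa of a step. Use the variable $s=xt$ in a pause and $s=xR$ in a spike. The abscissa changes by $-(x-\eps)(1-e^{-s/x})$ and by $(1-\kappa x)(1-e^{-\kappa s/x})/\kappa$, respectively. These changes, and $p$, are analytic in $(s,\alpha,1/x,\eps)$.

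At $1/x=0$ the pause has $p=-\alpha+\gamma s$, so it ends at $s=2\alpha/\gamma$ with $p=\alpha$. The spike then has $p=(1+\alpha)e^{-s}-1$. In both steps the root of $s^{-1}\int_0^sp=0$ is simple for $0\le\alpha\le1$ and vanishes at $\alpha=0$. So \eqref{map} is analytic up to $1/x=0$, where $b=2/\gamma+O(\eps)$, and for $x<1/\kappa$ the spike changes $x$ by $O(\alpha/x)$. At $1/x=0$ we have
\[
\log(1-\alpha_+)+\alpha_+=\log(1+\alpha)-\alpha .
\]
Hence $0<\alpha_+<\alpha$ for $0<\alpha\le1$, and $\alpha_+=\alpha-\frac23\alpha^2+O(\alpha^3)$. This gives the bounds stated after \eqref{map}.

\paragraph{The limit $\gamma\to1$.} Put $\gamma=1+\nu$ and $x=1+\nu\xi$, and let the other end be at $x+\nu D$. Formulas \eqref{ps} and \eqref{pp} become
\[
p=\nu^2D\,(\xi+D/3+O(\nu))\qquad\text{and}\qquad p=\tfrac12\nu^2D\,(1+\xi+D/3+O(\nu)),
\]
with analytic remainders. Equating them at $\xi=1+v$, with $D=-R$ and $D=-S$, gives \eqref{top}. Equating them at $\xi=1-u_+$, with $D=R_+$ and $D=S$, gives \eqref{bot}.

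\subsection{Proof of Lemma \ref{curve}}\label{A2}
Take $C_0$ so large that the tangents of the $\Gamma_i$ lie in the cone, and work in $\Psi\ge\Psi_0(C_0)$. By \eqref{normal}, orbits stay in the given $x$-interval there, and
\[
|\zeta_n|\le|\zeta_0|\prod_{l<n}(1-\beta/\Psi_l)+C/\Psi_n .
\]
On an infinite backward orbit $(z_{-l})_{l\ge0}$ we thus have $\Psi(z_{-l})\sim l$ and $\zeta=O(1/\Psi)$. Put $\Phi=\Psi+e_1(0,0)\log\Psi$. Along such an orbit $\Phi_+=\Phi-1+O(\Psi^{-2})$. Therefore $\Phi(z_{-l})-l=-t+O(1/l)$ for some number $t$, which we call the \emph{label} of the orbit. Applying $F$ increases the label by $1$.

\paragraph{Uniqueness.} Consider a solution of \eqref{tangent} along a backward orbit, with $\delta\zeta$ bounded and $\delta\Psi\to0$ in the past. We claim that it is zero. If it lies in the cone at arbitrarily early times, \eqref{dist} gives $\delta\Psi=0$, and hence $\delta\zeta=0$. Otherwise it lies outside the cone at all early times. There \eqref{tangent} gives $|\delta\zeta_+|\le(1-\beta/(2\Psi))|\delta\zeta|$ for $C_0$ large. Since $\sum1/\Psi=\infty$, this forces $\delta\zeta=0$, a contradiction.

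By the mean value theorem, the difference of two backward orbits with the same label also satisfies \eqref{tangent}. So each label $t$ has at most one backward orbit, whose end point we call $W(t)$. That orbit carries at most one bounded sequence of tangent vectors with $\delta\Psi\to-1$ in the past.

\paragraph{Convergence.} Let $n_i$ be the number of steps for which the orbit of $\Gamma_i(0)$ stays in $\Psi\ge\Psi_0+3$. By \eqref{normal}, $n_i\sim\Psi(\Gamma_i(0))$. By \eqref{dist},
\begin{equation}\label{speed}
\p_t\Psi\big(F^{n_i-l}\Gamma_i(t)\big)=-1+O(1/l)+o(1)\qquad(l\ge1,\ i\to\infty).
\end{equation}
Pass to a subsequence along which $F^{n_i-l}\Gamma_i(0)$ converges for every $l$. The limit is a backward orbit, with some label $s$.

Let $t_i\to t$. By \eqref{speed}, any limit of $(F^{n_i-l}\Gamma_i(t_i))_l$ is a backward orbit with label $s+t$. Any limit of the tangent vectors is bounded and has $\delta\Psi\to-1$. Both are unique, so $F^{n_i}\Gamma_i\to W(s+\cdot)$ in $C^1$.

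Applying this to segments of $\zeta=0$, and taking preimages, shows that $W$ exists and is $C^1$ for all sufficiently negative $t$. The bounds $O(1/l)$ are uniform in the parameter, so the same compactness argument gives continuous dependence.

\paragraph{Elapsed time.} By \eqref{normal}, the time from $\Gamma_i(t)$ to $F^{n_i-l}\Gamma_i(t)$ equals the drop in $\Theta$ up to $O(1/l)$. The stated formula follows with
\[
f_B(t)=\lim_{l\to\infty}\Big[\sum_{n=1}^lT(W(t-n))-\Theta(W(t-l))\Big].
\]
This limit exists locally uniformly, because consecutive terms differ by $O(l^{-2})$. \qed

\end{document}
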